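# ON THE UNIFORM WELL-POSEDNESS OF HAMMERSTEIN FUNCTIONALS AND ON FROSTMAN'S MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar Hammerstein equations whose convolution kernel is weakly singular, homogeneous, even, positive, smooth off the origin, and has a positive Fourier transform. Minimization of the supremum norm of the residual is well posed, uniformly over all nondecreasing nonlinearities, if and only if the kernel satisfies Frostman's maximum principle. This includes kernels that are not Green functions of Markov processes.

M. M. Vainberg (¹) showed that minimizing the residual of a Hammerstein equation with a positive linear part and a monotone nonlinearity is well posed in the sense of Tikhonov (²). How small the residual must be to guarantee a given accuracy may, however, depend on the nonlinearity.

**Definition.** A family of minimization problems is *uniformly well posed* if each functional $f$ of the family has a unique minimum point $u_f$, and for every $\varepsilon>0$ there is a $\delta>0$, common to the family, such that $f(u)<f(u_f)+\delta$ implies $\|u-u_f\|<\varepsilon$.

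We ask which kernels make the residual problem uniformly well posed over all monotone nonlinearities, and answer this for the homogeneous kernels described below.

**1.** Let $D\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded open set. Functions on $D$ are extended by zero, and $K$ denotes both a kernel and convolution with it. We impose the following conditions.

I. $K(x)=|x|^{\alpha-d}k(x/|x|)$, where $0<\alpha<d$ and $k$ is even, positive and infinitely differentiable.

II. $\widehat K(\xi)>0$ for $\xi\ne0$. We write $L$ for the operator with symbol $1/\widehat K$.

III. $g(t,x)$ is continuous and nondecreasing in $t\in\mathbb R$, and $g(t,\cdot)\in L^\infty(D)$ for each $t$. Its growth is not restricted.

Put
$$f_g(u)=\|u+Kg(u,\cdot)\|_{L^\infty(D)},\qquad u\in L^\infty(D).$$

The kernel satisfies *Frostman's maximum principle* (³) if, for every nonzero continuous $p\ge0$ with compact support, $Kp$ attains its maximum over $\mathbb R^d$ on $\operatorname{supp}p$. By mollification, the same then holds for compactly supported positive measures with continuous potential.

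**Theorem 1.** *Under conditions I and II the following are equivalent.*

(a) *The problems of minimizing $f_g$, for all $g$ satisfying III, are uniformly well posed.*

(b) *Every such $f_g$ has a unique zero $u_g$, and*
$$\|u-u_g\|_\infty\le Cf_g(u),\qquad u\in L^\infty(D),$$
*where $C$ depends only on $K$.*

(c) *$K$ satisfies Frostman's maximum principle.*

**Theorem 2.** *Assume I and II. If $\alpha>2$, then (a)–(c) fail. If $\alpha=2$, they hold exactly when $1/\widehat K$ is a quadratic form.*

**Theorem 3.** *Assume I and II. If $\Delta K\ge0$ off the origin, then (a)–(c) hold. In particular, they hold for the Cerruti kernel of elasticity*
$$K(x)=\frac{1-\nu}{|x|}+\frac{\nu x_1^2}{|x|^3},\qquad x\in\mathbb R^2,$$
*for all Poisson ratios $-1\le\nu\le\frac12$, although $-L$ does not generate a Markov semigroup when $\nu<-\frac12$ or $\nu>\frac13$.*

The closest earlier result concerns the case where $-L$ is a Markov generator. Then (b), with $C=2$, follows from the comparison principle, and the dual $L^1$ theory is due to Brezis and Strauss (⁴). For a positive definite matrix in place of $K$, a uniform bound always exists, by Stewart's theorem on scaled projections (⁵).

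For continuous kernels, the analogous quantity is the Lebesgue constant of interpolation. It is bounded for certain Sobolev kernels and quasi-uniform nodes (⁶), and for the exponential and Brownian bridge kernels on the line and arbitrary nodes (⁷). The thresholds $-\frac12$ and $\frac13$ occur in the work of Dong and Gao (⁸) on dislocations. I know of no earlier proof of either implication between (a) and (c).

The necessity proof uses homogenization by small obstacles, as in (⁹). The sufficiency proof cannot rely on comparison of solutions. It adapts Wiener's series (³), Vitushkin's localization of potentials, and the approximation property of nonlocal equations found by Dipierro, Savin and Valdinoci (¹⁰).

**2.** We first reduce the question to a linear one. Put $\|\sigma\|_*=(K\sigma,\sigma)^{1/2}$. By II this is equivalent to the norm of $\dot H^{-\alpha/2}$.

Let $\mathcal V$ be the set of bounded measurable $V\ge0$ with compact support. On a ball containing $\operatorname{supp}V$, the operator $KV$ is compact in every $L^q$, and one of its powers maps $L^1$ into $L^\infty$. A bounded solution of $u+K(Vu)=0$ satisfies $\int Vu^2+\|Vu\|_*^2=0$, so it vanishes. Hence
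$$u+K(Vu)=h$$
has a unique solution $u=R_Vh$ for every $h\in L^1_{\rm loc}$. It is locally in $L^q$, or continuous, if $h$ is.

Put $P_Vh=VR_Vh$. This depends only on the values of $h$ on $\operatorname{supp}V$. If $u=R_Vh$ and $u'=R_Vh'$, then
$$(P_Vh,h')=\int Vuu'+(Vu,K(Vu')),$$
provided both functions are in $L^2_{\rm loc}$ or one is locally bounded. Thus $P_V$ is symmetric, and $Q_V(h)=(P_Vh,h)$ is a nonnegative quadratic form. By the Cauchy–Schwarz inequality,
$$\|P_VKe\|_*\le Q_V(Ke)^{1/2}\le\|e\|_*. \tag{1}$$
We also write
$$w_V=R_V1,\qquad c(V)=Q_V(1)=\int Vw_V.$$

For $u=R_Vr$ we have $\int Vu^2\le\int Vr^2$. Finitely many iterations of the equation therefore bound $\|R_V\|_{L^\infty\to L^\infty}$ uniformly over $0\le V\le V^\circ$, for each fixed $V^\circ\in\mathcal V$.

**Lemma 1.** *Each of (a) and (b) is equivalent to*
$$\sup_{V\in\mathcal V}\|R_V\|_{L^\infty(\mathbb R^d)\to L^\infty(\mathbb R^d)}<\infty. \tag{2}$$

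*Proof.* Clearly (b) implies (a). Applying (a) to $g=V(x)t$ and using homogeneity in $u$, we get $\|u\|\le C\|u+K(Vu)\|$ in $L^\infty(D)$. The equation is invariant under translations and under
$$V\mapsto\rho^\alpha V(\rho\,\cdot),\qquad u\mapsto u(\rho\,\cdot). \tag{3}$$
Dilating $D$ about one of its points gives (2).

Assume (2). For $u,v\in L^\infty(D)$ put $z=u-v$ and $y=g(u,\cdot)-g(v,\cdot)$. Let $V_n=\min(n,y/z)$, with $V_n=0$ where $z=0$. Then $V_nz\to y$ boundedly, so $K(V_nz)\to Ky$ uniformly. Apply (2) to the function equal to $z$ on $D$ and to $-K(V_nz)$ outside $D$. In the limit,
$$\|z\|_{L^\infty(D)}\le C\|z+Ky\|_{L^\infty(D)}.$$
The same inequality for $\lambda g$, with $v=0$, bounds all solutions of $u+\lambda Kg(u,\cdot)=0$ for $0\le\lambda\le1$. The Leray–Schauder theorem in $C(\overline D)$ gives $u_g$, and (b) follows. ∎

**3.** We prove that (2) implies (c). Fix a nonzero $p\in C_c$ with $p\ge0$, and put $h=Kp$. Since $(P_Vh,r)=(p,r-R_Vr)$, the number
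$$M=\sup\{\|P_Vh\|_1: V\in\mathcal V\text{ continuous}\}$$
is finite and positive.

Suppose (c) fails. Then there is $0\le p_0\in C_c$ with $Kp_0<1$ on its support and $Kp_0>1$ somewhere. Choose a nonzero $0\le p_1\in C_c$ supported in $\{Kp_0>1\}$, and put
$$\mu=p_0-tp_1,\qquad w=1-K\mu.$$
For small $t>0$, the function $w$ is positive on $\operatorname{supp}p_0$ and negative on $\operatorname{supp}p_1$. So $U=\mu/w$, extended by zero, is continuous and nonnegative. Also $c=\int\mu>0$ and $\Theta=\|\mu\|_1/c>1$.

Let $V\in\mathcal V$ be continuous and let $u=R_Vh$. We replace $V$ by many small copies of $U$. For the points $x_j\in\delta\mathbb Z^d$ with $V(x_j)>0$, define $\varepsilon_j$ by $c\,\varepsilon_j^{d-\alpha}=\delta^dV(x_j)$. Then $\max\varepsilon_j=o(\delta)$. Put
$$U_j=\varepsilon_j^{-\alpha}U\Big(\frac{\cdot-x_j}{\varepsilon_j}\Big),\quad w_j=w\Big(\frac{\cdot-x_j}{\varepsilon_j}\Big),\quad \mu_j=U_jw_j,\quad V_\delta=\sum_jU_j.$$
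For small $\delta$ the supports of the $U_j$ are disjoint, and
$$K\mu_j=1-w_j,\qquad\int\mu_j=\delta^dV(x_j),\qquad\|\mu_j\|_1=\Theta\delta^dV(x_j).$$

On $\operatorname{supp}U_j$ we have, uniformly in $i\ne j$,
$$K\mu_i=\delta^dV(x_i)K(x_j-x_i)(1+o(1)).$$
Riemann sums for the weakly singular integral converge uniformly. Hence, on this support,
$$\sum_{i\ne j}u(x_i)K\mu_i=K(Vu)(x_j)+o(1).$$

Define $\tilde u=u(x_j)w_j$ on $\operatorname{supp}U_j$, and $\tilde u=h-\sum_iu(x_i)K\mu_i$ elsewhere. Then $\tilde u+K(V_\delta\tilde u)=h+o(1)$ uniformly. By (2), $\|R_{V_\delta}h-\tilde u\|_\infty\to0$. Since $\int V_\delta$ stays bounded,
$$\|P_{V_\delta}h\|_1=\sum_j|u(x_j)|\,\|\mu_j\|_1+o(1)\longrightarrow\Theta\|P_Vh\|_1.$$
Thus $M\ge\Theta M$, a contradiction. ∎

**4.** We next treat $\alpha\ge2$. This proves Theorem 2, and Theorem 1 for these orders.

Let $\alpha>2$, and suppose (c) holds. On the hyperplane $H=\{x_d=0\}$ take the measure with density $\eta*\eta$, where $\eta\ge0$ is a nonzero even test function on $H$. Its potential $F$ has an integrable Fourier transform that is positive almost everywhere. So $F$ has a strict global maximum at $0$ and vanishes at infinity. Since $\alpha>2$, we have $F\in C^1$. Moreover $\nabla F|_H$ is smooth, because tangential derivatives fall on the density.

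The values of $\nabla K$ span $\mathbb R^d$. Choose nonnegative $p_1,\dots,p_d\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that the matrix $J(x)$ with columns $\nabla Kp_i(x)$ is invertible at $0$. For all small $t\in(0,\infty)^d$, the maximum points of $F+\sum t_iKp_i$ lie near $0$. By (c), one of them, $x$, lies on $H$, and then
$$t=-J(x)^{-1}\nabla F(x).$$
A smooth image of a piece of $H$ would thus contain an open subset of $\mathbb R^d$, which is impossible.

Let $\alpha=2$, and suppose (c) holds. The potential of surface measure $\sigma$ on the unit sphere is continuous. It is constant in the ball by Newton's argument: $\nabla K$ is odd and homogeneous of degree $1-d$, so the contributions of opposite cones cancel.

Apply (c) to $\sigma+tp$, where $p\ge0$ is supported far away and $t>0$ is small. This gives $Kp(0)\le\max_{|x|=1}Kp$. By dilation, no $Kp$ with $0\le p\in C_c(\mathbb R^d\setminus\{0\})$ has a strict local maximum at $0$. Taking $p$ even, we see that the convex cone of matrices $\int p\,D^2K$ contains no negative definite matrix. By separation there is a nonzero positive semidefinite matrix $(a_{ij})$ with
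$$\sum a_{ij}\partial_i\partial_jK\ge0\qquad(x\ne0).$$

This function is the divergence of a field homogeneous of degree $1-d$. Its integral over every annulus centred at $0$ is zero, so it vanishes. By homogeneity, the distribution $\sum a_{ij}\partial_i\partial_jK$ is a multiple of the Dirac measure. Hence $1/\widehat K$ is a quadratic form.

Conversely, let $1/\widehat K$ be a quadratic form. Then $z=r-R_Vr$ solves the second order elliptic equation $Lz+Vz=Vr$ and vanishes at infinity. The classical maximum principle gives $\|z\|_\infty\le\|r\|_\infty$, and (2) follows. ∎

**5.** From now on $0<\alpha<2$. It remains to derive (2) from (c). This section collects facts that do not use (c).

Fix $\alpha/2<\gamma<\beta<1$. Let $|h|_\gamma$ be the norm of $C^\gamma(\mathbb R^d)$ and $|\sigma|_{-\gamma}$ the dual norm, and similarly for $\beta$. Let $B_\rho$ be the closed ball of radius $\rho$ about $0$. Constants do not depend on $V$.

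For $\sigma$ supported in a fixed ball, $\|\sigma\|_*$ is equivalent to the norm of $H^{-\alpha/2}$. Since $C^\gamma$ functions are multipliers of $H^{\alpha/2}$,
$$\|h\sigma\|_*\le C|h|_\gamma\|\sigma\|_*,\qquad|\sigma|_{-\gamma}\le C\|\sigma\|_*. \tag{4}$$
Multiplication by a fixed test function is bounded in $\|\cdot\|_*$ with no restriction on the support.

If $\operatorname{supp}V\subset B_2$, then
$$c(V)\le C,\qquad Q_V(h)\le C\,c(V)|h|_\gamma^2. \tag{5}$$
Indeed, $c(V)\le C\|Vw_V\|_*\le Cc(V)^{1/2}$. Also, for $u=R_Vh$,
$$Q_V(h)=(hVu,\,w_V+K(Vw_V))\le c(V)^{1/2}\Big(\int Vh^2u^2+\|hVu\|_*^2\Big)^{1/2},$$
and the last factor is at most $C|h|_\gamma Q_V(h)^{1/2}$.

**Lemma 2.** *For every $R>3$ and every integer $m\ge0$, the potentials $Kp$ with $p\in C_c^\infty(\{|x|>R\})$ are dense in $C^m(B_3)$.*

*Proof.* Let a distribution $\tau\ne0$ supported in $B_3$ annihilate these potentials. Then $K\tau$ has compact support, so both $\widehat\tau$ and $\widehat K\widehat\tau$ are entire. Restrict them to a line through $0$ on which $\widehat\tau\not\equiv0$. It follows that $|t|^{-\alpha}$, for real $t\ne0$, extends meromorphically to $\mathbb C$. This forces $\alpha$ to be an even integer, a contradiction. The Hahn–Banach theorem completes the proof. ∎

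Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_1$. For a test function $\psi$ and a compactly supported measure $\sigma$, put
$$S_\psi\sigma=\psi\sigma-L(\psi K\sigma),\qquad\text{so that}\qquad KS_\psi\sigma=K(\psi\sigma)-\psi K\sigma.$$

**Lemma 3.** *There is an integer $m$ such that, for $\psi$ and $\sigma$ supported in a fixed ball,*
$$\|S_\psi\sigma\|_*\le C\|\psi\|_{C^m}\|\sigma\|_{H^{-1-\alpha/2}},\qquad\|S_\psi\sigma\|_1\le C\|\psi\|_{C^m}|\sigma|_{-\beta}. \tag{6}$$
*If $\operatorname{supp}\sigma\subset B_{1/4}$, then also $\|S_\chi\sigma\|_*\le C|\sigma|_{-\beta}$.*

*Proof.* Let $\zeta$ be a test function equal to $1$ near the ball. Between cutoffs, $L$ and $K$ are pseudodifferential operators of orders $\alpha$ and $-\alpha$, since their low frequencies contribute smooth kernels. The principal symbols in $\zeta S_\psi$ cancel, so it has order $-1$.

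By the standard calculus ((¹¹), Ch. VI), this operator gains one Sobolev derivative, and its kernel satisfies
$$|a(x,y)|\le C|x-y|^{1-d},\qquad|\nabla_ya(x,y)|\le C|x-y|^{-d}.$$
The constants involve finitely many derivatives of $\psi$. In particular, its transpose maps $L^\infty$ into $C^\beta$.

Off the origin, the kernel of $L$ is smooth and homogeneous of degree $-d-\alpha$. So the kernel of $(1-\zeta)S_\psi$ and all its $y$-derivatives are $O((1+|x|)^{-d-\alpha})$. This proves (6).

In the last case, $KS_\chi\sigma=(1-\chi)K\sigma$. Its derivatives of order $n$ are bounded by $C_n|\sigma|_{-\beta}(1+|x|)^{\alpha-d-n}$. Summing over dyadic annuli bounds its norm in $\dot H^{\alpha/2}$, which is equivalent to $\|S_\chi\sigma\|_*$. ∎

**6.** In this section and the next we assume (c). Let $V^{[j]}$ be the restriction of $V$ to $2^{j-1}\le|x|\le2^{j+1}$, and put
$$c_j(V)=2^{-j(d-\alpha)}c(V^{[j]}),\qquad W(V)=\sum_{j\in\mathbb Z}c_j(V).$$
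A dilation (3) with $\rho$ a power of $2$ shifts the index $j$. By (5), $c_j\le C_0$ for a constant $C_0$. The series converges because $V$ has compact support and $c_j\le C2^{j\alpha}\|V\|_\infty$.

**Lemma 4.** *For all $V\in\mathcal V$,*
$$0\le w_V\le1,\qquad w_V(0)\le\frac C{1+W(V)}.$$

*Proof.* Minimize $\int Vv^2+\|Vv\|_*^2-2\int Vv$ over $v\ge0$ in $L^2(V\,dx)$. The minimizer satisfies $v=(1-K(Vv))_+$. Thus $K(Vv)$ is continuous and at most $1$ on $\operatorname{supp}Vv$. By (c) it is at most $1$ everywhere. Hence $w_V=1-K(Vv)\in[0,1]$.

Put $\mu=Vw_V$ and $\mu_0=V^{[0]}w_{V^{[0]}}$. Then
$$w_V(0)c_0=\int w_V\,d\mu_0+\int(K\mu_0-c_0K)\,d\mu.$$
The first term is at most $\mu(B_2)$. The second integrand is at most $1$ everywhere, and is $O(|y|^{\alpha-d-1})$ for $|y|\ge4$. After rescaling we obtain
$$w_V(0)c_j\le C\int2^{-j(d-\alpha)}\min\{1,(2^{-j}|y|)^{\alpha-d-1}\}\,d\mu(y).$$
Summing over $j$ and using $k>0$ gives $w_V(0)W(V)\le CK\mu(0)\le C$. ∎

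The next lemma passes from constant right-hand sides to nonconstant ones. It expresses the effect of a distant charge as the difference of two functions $w_V$.

**Lemma 5.** *There is an $R>8$ such that, for $p\in C_c^\infty(\{|x|>R\})$ and $\operatorname{supp}V\subset B_2$,*
$$|(R_VKp)(0)|\le\frac{C_p}{1+W(V)},\qquad\|P_VKp\|_1\le C_p\,c(V).$$

*Proof.* By (5) and Lemma 4, we can choose $R$ so that $w_V\ge\frac12$ outside $B_R$. By linearity we may assume $p\ge0$.

Put $u=R_VKp$. By (1) and (4), $|u|\le C_p$ on $\operatorname{supp}p$. So there is $t>0$, independent of $V$, with $w_V-tu\ge\frac14$ on that support. Then $U=tp/(w_V-tu)$ belongs to $\mathcal V$, and substitution shows that
$$w_{V+U}=w_V-tu.$$
By Lemma 4,
$$t|u|\le w_V+w_{V+U}=2w_V-tu.$$
The first assertion follows because $W(V+U)\ge W(V)$. For the second, multiply by $V$ and integrate. By (5),
$$\Big|\int Vu\Big|\le Q_V(Kp)^{1/2}c(V)^{1/2}\le C_p\,c(V).\qquad∎$$

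**7.** We now prove (2). Fix $V^\circ\in\mathcal V$. Let $\mathcal V^\circ$ consist of all translates and dilates (3) of functions $0\le V\le V^\circ$. This class is closed under restriction to subsets.

Taking the kernel itself as the right-hand side, put
$$\sigma_V=\delta_0-P_VK.$$
Then $K\sigma_V=R_VK$, and $(\sigma_V,h)=(R_Vh)(0)$ for continuous $h$. Let $\varphi(x)=\chi(x/2)-\chi(x)$ and $\varphi_j(x)=\varphi(2^{-j}x)$. Define
$$a_j(V)=2^{j(d-\alpha)/2}\|\varphi_j\sigma_V\|_*,\qquad N=\sup_{V\in\mathcal V^\circ,\ j}a_j(V),\qquad\Lambda=\sup_{V\in\mathcal V^\circ}\|P_VK\|_1.$$
Dilations preserve $\|P_VK\|_1$, and dyadic dilations shift the index of $a_j$.

Both suprema are finite. To see this, use
$$R_V=\sum_{i<n}(-KV)^i+R_V(-KV)^n$$
with $n$ large, together with the bound preceding Lemma 1. For $V\le V^\circ$ and every $x$, this gives $|R_VK(\cdot-x)|\le C(V^\circ)K(\cdot-x)$ on $\operatorname{supp}V^\circ$, which bounds $N$ and $\Lambda$.

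By superposition and symmetry, for $V\in\mathcal V^\circ$,
$$\|P_VKe\|_1\le\Lambda\|e\|_1,\qquad\|R_V\|_{L^\infty\to L^\infty}\le1+\Lambda. \tag{7}$$
So it suffices to bound $\Lambda$ independently of $V^\circ$. Below, $V\in\mathcal V^\circ$, and no constant depends on $V^\circ$.

We shall use a localization identity. If $V'=V$ on $\operatorname{supp}\psi$, then
$$(I+KV')(\psi K\sigma_V)=\psi(0)K-KS_\psi\sigma_V.$$
Consequently $\psi\sigma_V=\psi(0)\sigma_{V'}+P_{V'}KS_\psi\sigma_V$. Writing $V^-=V\mathbf 1_{B_1}$, we obtain two special cases:
$$\sigma_V=\chi\sigma_{V^-}-P_VKS_\chi\sigma_{V^-}, \tag{8}$$
$$\varphi\sigma_V=P_{V^{[0]}}KS_\varphi\sigma_V. \tag{9}$$

**Lemma 6.** *We have $N\le C$ and $|\chi(4\,\cdot)\sigma_V|_{-\gamma}\le C$. There is also a constant $T>0$ such that*
$$\operatorname{supp}V\subset B_1,\quad W(V)\ge T\quad\Longrightarrow\quad\|S_\chi\sigma_V\|_1\le\tfrac12. \tag{10}$$

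*Proof.* First let $\operatorname{supp}V\subset B_1$. Write
$$(\sigma_V,h)=h(0)w_V(0)+\sum_{j\le0}(\varphi_j\sigma_V,h-h(0)).$$
By (4) and scaling, the $j$th term is at most $C2^{j\gamma}N|h|_\gamma$ in absolute value. Thus $|\sigma_V|_{-\gamma}\le C(1+N)$.

The unit ball of $C^\beta$ is precompact in $C^\gamma(B_3)$ and lies in the closure of the smooth functions. By Lemma 2, it has a finite $\varepsilon$-net consisting of potentials to which Lemma 5 applies. Hence, for every $\varepsilon>0$,
$$|\sigma_V|_{-\beta}\le\frac{C_\varepsilon}{1+W(V)}+\varepsilon(1+N). \tag{11}$$

Split $\sigma_V$ into $\chi(4\,\cdot)\sigma_V$ and $\sum_{j=-2}^0\varphi_j\sigma_V$. Apply the last assertion of Lemma 3 to the first part. For the second, apply (6) and interpolate $H^{-1-\alpha/2}$ between $H^{-\alpha/2}$ and $H^{-d-1}$. The latter norm is bounded by $C|\cdot|_{-\beta}$. For every $\eta>0$ we get
$$\|S_\chi\sigma_V\|_*\le\eta N+C_\eta|\sigma_V|_{-\beta}. \tag{12}$$

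Now let $V$ have arbitrary support. Since $\varphi_1\chi=0$, formulas (8) and (1) give $a_1(V)\le C\|S_\chi\sigma_{V^-}\|_*$. By scaling, (11) and (12),
$$N\le C\eta N+CC_\eta\big(C_\varepsilon+\varepsilon(1+N)\big).$$
Choosing first $\eta$ and then $\varepsilon$ small gives $N\le C$.

It follows that $|\sigma_{V^-}|_{-\gamma}$ and $\|S_\chi\sigma_{V^-}\|_*$ are bounded. The second assertion now follows from (8), (1) and (4), and (10) follows from (11) and (6). ∎

**Lemma 7.** *If $\operatorname{supp}V\subset B_2$, $h$ is smooth and $\varepsilon>0$, then*
$$\|P_Vh\|_1\le(C_\varepsilon+\varepsilon\Lambda)\,c(V)\,\|h\|_{C^{m+1}(B_3)}.$$

*Proof.* After multiplication by a cutoff, we may assume that $h$ is supported in $B_3$. Let $\mu=Vw_V$. By Lemma 4, $\|\mu\|_1=c(V)$. From $(I+KV)(hw_V)=h+KS_h\mu$ we get
$$P_Vh=h\mu-P_VKS_h\mu.$$
By (6) and (7),
$$\|P_Vh\|_1\le C(1+\Lambda)c(V)\|h\|_{C^m(B_3)}.$$
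By Lemma 2, the unit ball of $C^{m+1}(B_3)$ has arbitrarily fine finite nets in $C^m(B_3)$ consisting of potentials $Kp$. Apply Lemma 5 to the approximating potential and the last estimate to the remainder. ∎

**Lemma 8.** *For every $\varepsilon>0$,*
$$\|P_VK\|_1\le(C_\varepsilon+\varepsilon\Lambda)W(V).$$

*Proof.* Write $\sigma=\sigma_V$. By (9), $\varphi\sigma=P_{V^{[0]}}h$ with $h=KS_\varphi\sigma$. Put $b_0=Q_{V^{[0]}}(h)^{1/2}$, and let $b_j$ be the same quantity for $2^{j\alpha}V(2^j\cdot)$. By the Cauchy–Schwarz inequality and (5),
$$a_0\le b_0,\qquad|\varphi\sigma|_{-\gamma}\le Cb_0c_0^{1/2}. \tag{13}$$

Let $\tau=\sum_{|i|\le2}\varphi_i\sigma$, and let $\tau_\eta$ be its mollification at scale $\eta<1$. Then $h=s+Ke$, where
$$s=-\varphi K(\sigma-\tau)+KS_\varphi\tau_\eta,\qquad e=S_\varphi(\tau-\tau_\eta).$$

The function $s$ is smooth, and $\|s\|_{C^{m+1}}\le C_\eta$. For its second term this follows from $\|\tau\|_*\le C$. For the first, write
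$$\sigma-\tau=\chi(4\,\cdot)\sigma+\sum_{i\ge3}\varphi_i\sigma.$$
All these measures are supported away from $\operatorname{supp}\varphi$. By Lemma 6, their contributions are $O(1)$ and $O(2^{i(\alpha-d)})$ respectively.

By (6), (13) and the usual estimates for mollification,
$$\|e\|_*\le C\eta\sum_{|i|\le2}a_i,\qquad\|e\|_1\le C\eta^{\beta-\gamma}\sum_{|i|\le2}b_ic_i^{1/2}. \tag{14}$$
Now (1), (5) and scaling give
$$a_j\le b_j\le C_\eta c_j^{1/2}+C\eta\sum_{|i-j|\le2}a_i.$$
Take $\eta$ here so that $5C\eta\le\frac12$. Since $(a_j)$ is bounded, the inequality can be iterated. It gives $\sum a_j^2\le CW(V)$, and then $\sum b_j^2\le CW(V)$. Thus
$$\sum_jb_jc_j^{1/2}\le CW(V). \tag{15}$$

Return to an arbitrary $\eta$. Apply Lemma 7, with parameter $\varepsilon'$, to $s$, and apply (7) and (14) to $e$. At every scale we get
$$\|\varphi_j\sigma\|_1\le C_\eta(C_{\varepsilon'}+\varepsilon'\Lambda)c_j+C\Lambda\eta^{\beta-\gamma}\sum_{|i-j|\le2}b_ic_i^{1/2}.$$
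The left sides sum to $\|P_VK\|_1$. Use (15), and choose first $\eta$ and then $\varepsilon'$ small. ∎

*End of the proof of Theorem 1.* If $W(V)\le T$, Lemma 8 bounds $\|P_VK\|_1$ by $(C_\varepsilon+\varepsilon\Lambda)T$.

Otherwise take the least $i$ with $\sum_{j<i}c_j\ge T$, and dilate so that $i=0$. Then $T\le W(V^-)\le T+2C_0$. By (8),
$$P_VK=\chi P_{V^-}K+P_VKS_\chi\sigma_{V^-}.$$
Estimate the first term by Lemma 8 and the second by (7) and (10). Taking the supremum over both cases, we obtain
$$\Lambda\le(C_\varepsilon+\varepsilon\Lambda)(T+2C_0)+\tfrac12\Lambda.$$
With $\varepsilon=1/(4T+8C_0)$, this bounds $\Lambda$ by a constant depending only on $K$. So (2) holds. ∎

**8.** We prove Theorem 3. If $\Delta K\ge0$ off the origin, then for $0\le p\in C_c$ the potential $Kp$ is continuous, subharmonic off $\operatorname{supp}p$, and vanishes at infinity. This gives (c), by Frostman's classical argument.

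For the Cerruti kernel, in polar coordinates,
$$K=\frac{1-\nu\sin^2\theta}{r},\qquad\Delta K=\frac{2-\nu-3\nu\cos2\theta}{2r^3}.$$
Since $x_1^2/|x|^3=\partial_2^2|x|$, we also have
$$\widehat K(\xi)=2\pi\,\frac{|\xi|^2-\nu\xi_1^2}{|\xi|^3}.$$
So I, II and $\Delta K\ge0$ all hold for $-1\le\nu\le\frac12$.

Suppose $-L$ generates a Markov semigroup. By the Lévy–Khinchin formula, the even function $\ell=2\pi/\widehat K$, homogeneous of degree one, has the form $\int|\xi\cdot\omega|\,dn(\omega)$ with $n\ge0$. It is therefore convex. But
$$\ell(t,1)=1+\Big(\frac12+\nu\Big)t^2+O(t^4),\qquad(1-\nu)\ell(1,t)=1+\Big(\frac32-\frac1{1-\nu}\Big)t^2+O(t^4).$$
Convexity thus requires $-\frac12\le\nu\le\frac13$. ∎

**9.** We close with two remarks on the setting.

The supremum norm cannot be replaced by an $L^q$ norm with $q<\infty$, for any kernel satisfying I and II. Let $A$ be the union of the balls of radius $\varepsilon=\delta^{d/(d-\alpha)}$ centred at the points of $\delta\mathbb Z^d$ in a fixed closed ball inside $D$. For $p=\varepsilon^{-\alpha}\mathbf 1_A$ we have $C^{-1}\le Kp\le C$ on $D$, uniformly for small $\delta$. Put $u=2C\mathbf 1_A-Kp$ and $V=p/u\ge0$. The residual $u+K(Vu)=2C\mathbf 1_A$ tends to zero in $L^q(D)$, while $u$ does not.

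Finally, the necessity of (c) is local. Let $\widetilde K(x,y)$ define a bounded operator on $L^\infty(D)$. Suppose that $\widetilde K(x,y)/K(x-y)\to1$ as $x,y\to x_0\in D$, where $K$ satisfies I and II. If (a) holds for $\widetilde K$, concentrate $V$ and $u$ in a small ball about $x_0$ by (3), and extend $u$ by $-\widetilde K(Vu)$ outside that ball. In the limit we obtain (2) for $K$. Thus uniform well-posedness forces Frostman's principle on the principal part of such a kernel.
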